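\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\T}{\mathcal{T}}

\title{A Bit of Prediction Is Worth About One Sample:\\ Limits of Augmented Tolerant Testing of Discrete Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large an untrusted prediction must be before it reduces the number of samples needed to test a distribution over $[n]$. A prediction of $O(n)$ bits lets every property be tested, even tolerantly, with $O(\sqrt n)$ samples. For shorter predictions, the known limitation is that $b$ bits and $s$ samples can be simulated by $O(bs)$ samples. We show that for tolerant testing of label-invariant properties the product can be replaced by the sum. At a polylogarithmic loss in accuracy, $b$ bits and $s$ samples can be simulated by $\widetilde O(b+s)$ samples. This is optimal up to logarithmic factors. We also prove, with no loss in accuracy, that moment-matching lower bounds survive predictions of length $o(n)$. In particular, verifying the entropy or the distance to uniformity within any constant error needs $n^{1-o(1)}$ samples unless the prediction has $\Omega(n)$ bits. The results hold for arbitrary predictions, so they are lower bounds for non-interactive proofs, and they show that the known protocols of cost $n^{1-\Omega(1)}$ for these quantities cannot be made non-interactive.
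\end{abstract}

\section{Introduction}

Many basic quantities of a distribution $p$ over $[n]$ do not depend on the labels of the elements. Entropy and distance to uniformity are the standard examples. Estimating either one to a small constant error takes $\Theta(n/\log n)$ samples~\cite{VV11a,VV11b}, which is nearly the cost of learning $p$. It is therefore natural to look for help from outside the sample.

Aliakbarpour, Indyk, Rubinfeld and Silwal~\cite{AIRS24} proposed \emph{augmented testing} for this purpose. The tester receives a prediction of $p$. It may give up if the prediction is poor, but no prediction may lead it to a wrong answer. They determined how the cost of uniformity, identity and closeness testing depends on the accuracy of the prediction. Their predictor supplies a probability for each of the $n$ elements. With a good enough table of this kind, $O(\sqrt n)$ samples suffice for every property (\cite{CG18}; see Fact~\ref{fact:long}).

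A predictor, however, is usually much smaller than the domain. It may be a trained model, a sketch of past data, or a list of frequent elements. Indeed, the experiments in~\cite{AIRS24} suggest that much of the benefit comes from a few heavy elements. So we ask:
\begin{quote}
\emph{Can a small untrusted prediction replace a much larger number of samples?}
\end{quote}
There is reason to hope so. If the tester may send one question to the untrusted party, then $\widetilde O(\sqrt n)$ bits and samples suffice for every label-invariant property~\cite{HR22}. The known lower bound for a prediction prepared in advance~\cite{CG18} does not exclude the same cost.

In this work we show that the answer is no, for tolerant testing of every label-invariant property.

\paragraph{Measuring the size of a predictor.} We count the bits that specify the prediction, and assume nothing else about it. It may describe any feature of $p$, and it may be computed from $p$ exactly and in unlimited time.

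\subsection{Our approach and problem formulation}

\begin{definition}[Verifier]\label{def:verifier}
Let $\mathcal Y$ and $\mathcal N$ be sets of distributions over $[n]$. A \emph{$(b,s)$-verifier} for $(\mathcal Y,\mathcal N)$ is a randomized algorithm that receives a string $w\in\{0,1\}^b$ and $s\ge1$ samples from $p$, such that:
\begin{itemize}
\item if $p\in\mathcal Y$, then for some $w$ it accepts with probability at least $2/3$;
\item if $p\in\mathcal N$, then for every $w$ it accepts with probability at most $1/3$.
\end{itemize}
A real function $f$ of distributions is \emph{$(b,s)$-verifiable with gap $\epsilon$} if for every $z$ there is a $(b,s)$-verifier for $(\{f\le z\},\{f\ge z+\epsilon\})$.
\end{definition}

This is the Merlin--Arthur model of Chiesa and Gur~\cite{CG18}. It includes any augmented tester whose prediction comes from a fixed family of $2^b$ models, provided each $p\in\mathcal Y$ has a model that is accurate enough for the tester to answer. One simply treats ``inaccurate'' as a rejection.

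We call $f$ \emph{symmetric} if it is invariant under relabeling and $|f(p)-f(q)|\le\tv(p,q)$ for all $p,q$. The distance to any label-invariant property is symmetric, and verifying it is the tolerant testing problem for that property.

The usual way to prove a lower bound is to give two priors on $p$ whose samples look alike. For each fixed prediction, the good instances may be only a $2^{-b}$ fraction of the first prior, and the second prior need not resemble that fraction at all. We therefore construct the fooling instance from the verifier itself. We deform the first prior into the second, and keep correcting the instance so that it stays accepted.

\subsection{Our results}

Our first result covers all symmetric functions.

\begin{theorem}[Informal version of Theorem~\ref{thm:general}]\label{thm:inf1}
If a symmetric function is $(b,s)$-verifiable with gap $\poly(\epsilon/\log n)$, then it can be estimated within $\epsilon$, with no prediction, from $(b+s)\cdot\poly(\log n/\epsilon)$ samples.
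\end{theorem}

The dependence on $s$ is clearly necessary. So is the dependence on $b$, up to logarithmic factors. The distance to uniformity is verifiable with $\widetilde O(n)$ bits and $\widetilde O(\sqrt n)$ samples, yet estimating it needs $\Omega(n/\log n)$ samples.

Our second result keeps the gap fixed and gives sharp exponents. The \emph{shape} $\sh(p)$ is the law of $np_i$ for a uniformly random $i$.

\begin{theorem}[Informal version of Theorem~\ref{thm:lifting} and Corollary~\ref{cor:entropy}]\label{thm:inf2}
If two bounded shapes have the same first $k-1$ moments, then separating their neighborhoods needs $\Omega(n)$ bits or $\Omega(n^{1-1/k})$ samples. Consequently, with $o(n)$ bits, tolerant uniformity testing and entropy verification need $n^{1-o(1)}$ samples at every constant accuracy.
\end{theorem}

Tolerant uniformity testing thus has no intermediate regime. The sample exponent is $1$ for every $b=o(n)$, and it drops to $1/2$ once $b$ is a large multiple of $n$. The lower bound extends to tolerant identity and closeness testing, which contain this problem. Table~\ref{tab} summarizes the bounds.

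\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.35}
\caption{Sample complexity with and without a $b$-bit prediction. The first two rows are for a small constant gap. The last row allows the loss in accuracy of Theorem~\ref{thm:inf1}.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Problem & No prediction & From \cite{CG18} & This paper\\\hline
Tolerant uniformity, entropy & $\Theta(n/\log n)$ & $\Omega(n/(b\log n))$ & $n^{1-o(1)}$ if $b=o(n)$\\\hline
$k$-th moment of a bounded shape & $\Theta(n^{1-1/k})$ & $\Omega(n^{1-1/k}/b)$ & $\Theta(n^{1-1/k})$ if $b\le cn$\\\hline
Any symmetric function & $s_0$ & $bs=\Omega(s_0)$ & $b+s=\widetilde\Omega(s_0)$\\\hline
\end{tabular}
\end{table}

\begin{remark}
Both theorems use tolerance. They do not apply to problems whose yes-instances obey an exact constraint, such as non-tolerant closeness testing. We also do not know whether the loss in accuracy in Theorem~\ref{thm:inf1} can be avoided.
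\end{remark}

\subsection{Related works}

Two lines of work are closest to this paper.
\begin{itemize}
\item \emph{Augmented testing.} The model of~\cite{AIRS24} has been extended to private testing~\cite{ABCR25} and to independence testing~\cite{AAS26}. These papers study the accuracy of a prediction and place no limit on its size.
\item \emph{Proofs for distribution testing.} Chiesa and Gur~\cite{CG18} obtained the product bound by reducing the error below $2^{-b}$ and trying every proof. Herman and Rothblum~\cite{HR22} gave a two-message protocol of cost $\widetilde O(\sqrt n)$ for label-invariant properties, and Herman~\cite{Her24} gave a public-coin protocol of cost $\widetilde O(n^{2/3})$. See~\cite{DDTZ26} for a recent account. The product bound gives only $b+s=\widetilde\Omega(\sqrt n)$ for these problems. Theorem~\ref{thm:inf2} raises this to $n^{1-o(1)}$, so both protocols need the verifier's message.
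\end{itemize}

\paragraph{Moment matching:} Without predictions, the method is developed in~\cite{RRSS09,Val11,VV11a,WY16,CJKL22}. The estimator in Theorem~\ref{thm:inf1} is Valiant's canonical tester~\cite{Val11}, and Lemma~\ref{lem:blind} is an analogue for verifiers of his low-frequency blindness theorem.

\paragraph{Sources of the techniques:} The cancellation in Lemma~\ref{lem:poly} resembles projected scores in statistics~\cite{WL96}. Lemma~\ref{lem:corr} is an analytic relative of Smolensky's dimension argument~\cite{Smo87}. It uses a balanced measure in the sense of Donaldson~\cite{Don09}; see also~\cite{For02}. Varying the parameter of a quadratic sup-convolution along a path is familiar from~\cite{BGL01}.

\subsection{Notation and organization}

\paragraph{Notation:} Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. For a vector $\lambda$, $\Poi(\lambda)$ has independent Poisson coordinates. $W_1$ is the Wasserstein distance on the line. For a nonzero vector $u\ge0$ we write $\bar u=u/\|u\|_1$, and we note that
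\begin{equation}\label{eq:normalize}
\tv(\bar u,\bar u')\le \|u-u'\|_1/\|u'\|_1 .
\end{equation}
Functions on the circle are $2\pi$-periodic functions on $\mathbb R$, and densities on the circle are taken with respect to the uniform probability measure. $\T_j$ is the space of real trigonometric polynomials of degree at most $j$. In several variables, degree at most $j$ means that all frequencies $a\in\mathbb Z^m$ have $\|a\|_1\le j$. The \emph{arcsine law} $\omega_B$ is the law of $B\sin^2(x/2)$ for uniform $x$. Its Lebesgue density on $[0,B]$ is at least $1/(2B)$.

\paragraph{Organization:} Section~\ref{sec:overview} outlines the proofs. Section~\ref{sec:transfer} proves the transfer theorem on which both results rest. Sections~\ref{sec:moments} and~\ref{sec:general} prove Theorems~\ref{thm:inf2} and~\ref{thm:inf1}. Standard facts are collected in Appendix~\ref{sec:background}.

\section{Overview of our proofs}\label{sec:overview}

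\paragraph{Moving an accepted instance:} Draw the coordinates of an instance $x$ independently from a law that moves from $\nu_0$ to $\nu_1$ while its low moments stay fixed. At each time, choose a prediction and a nearby instance $\theta$ to maximize the acceptance probability minus a multiple of $\|\theta-x\|^2$. The correction $\theta-x$ is needed because a prediction can impose constraints, such as the masses of many blocks, that the verifier checks very precisely. The optimum changes at a rate equal to the correlation between the gradient of the acceptance probability at $\theta$ and a vector $(v(x_i))_i$. Since the low moments are fixed, $v$ is orthogonal to all low-degree polynomials.

\paragraph{Tests have low degree, given a larger sample:} The acceptance probability of a test is a polynomial of very high degree. We show that a sample $L$ times larger determines polynomials of degree less than $d$ that approximate its gradient at the true instance, with squared error $(8/L)^d$. This sample carries only $O(Ls)$ bits of information. So it can be treated as a part of the prediction.

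\paragraph{Low-degree maps have little correlation with $v$:} Let $Q$ be a polynomial map of low degree, with coefficients of any size. We bound $\sum_iQ_i(\theta)v(x_i)$ by $\|Q(\theta)\|^2+\|\theta-x\|^2$ plus the information that the choice of $Q$ carries about $x$. A larger correlation would produce more independent polynomials of a given degree than there are monomials. The bound is linear in $\|\theta-x\|^2$, so the squared correction grows by only a constant factor along the whole path.

\paragraph{General properties:} We join two distributions that nearly agree on their heavy elements by polylogarithmically many moment-preserving steps. Each step involves far more than $b+s$ elements, so a verifiable function barely changes along it. The function is therefore determined by the heavy elements, which can be learned from samples.

\section{Transferring acceptance between moment-matched priors}\label{sec:transfer}

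An \emph{acceptance function} has the form $F(\lambda)=\E\,T(Y)$, where $Y\sim\Poi(\lambda)$ and $T:\mathbb N^m\to[0,1]$. Let $d_0$ and $c_0\ge6$ be large absolute constants, which are fixed in the proofs below.

\begin{definition}\label{def:matched}
Let $d\ge1$ be an integer. Probability measures $\nu_0,\nu_1$ on $[0,B]$ are \emph{$d$-matched} if their moments agree up to order $D$ and one of the following holds:
\begin{itemize}
\item[(A)] $D=d$, and both densities with respect to $\omega_B$ lie in $[1/M,M]$;
\item[(B)] $D=d^2$, $d\ge d_0$, and both densities lie in $[1-d^{-c_0},1+d^{-c_0}]$.
\end{itemize}
\end{definition}

Case (A) is used in Section~\ref{sec:moments}, and case (B) in Section~\ref{sec:general}.

\begin{theorem}[Transfer]\label{thm:transfer}
Let $F_w$, $w\in\{0,1\}^b$, be acceptance functions on $m$ coordinates. Let $\nu_0,\nu_1$ be $d$-matched on $[0,B]$, and let $t\ge\max(1,mB)$. Then
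\[
\E_{\lambda\sim\nu_1^{\otimes m}}\ \max_{w,\lambda'}F_w(\lambda')\ \ge\ \E_{\lambda\sim\nu_0^{\otimes m}}\ \max_wF_w(\lambda)-0.01,
\]
where $\lambda'$ ranges over the points of $[0,B]^m$ with $\|\lambda'-\lambda\|\le CB\sqrt{b+t^{1+1/d}}$. The constant $C$ depends only on $M$ and $d$ in case (A), and it is absolute in case (B).
\end{theorem}

We prove two lemmas and then combine them in Section~\ref{sec:proof}.

\subsection{Low-degree approximation of a test}

\begin{lemma}\label{lem:poly}
Let $F$ be an acceptance function, $d\ge1$ and $L\ge8$. There are polynomials $P_{z,i}$ of degree at most $d-1$, indexed by $z\in\mathbb N^m$ and $i\in[m]$, such that for every $\lambda\in[0,\infty)^m$,
\[
\E_{Z\sim\Poi(L\lambda)}\sum_i\lambda_i\big(\partial_iF(\lambda)-P_{Z,i}(\lambda)\big)^2\le(8/L)^d .
\]
\end{lemma}

\begin{proof}
Let $g_i(z)=\E[T(Y+e_i)-T(Y)]$, where $Y$ keeps each of the points counted by $z$ independently with probability $1/L$. This bounded function does not depend on $\lambda$, and $\E\,g_i(Z)=\partial_iF(\lambda)$ for all $\lambda$. With the operator $\mathcal L_\lambda$ of Fact~\ref{fact:charlier}, define
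\[
P_{z,i}(\lambda)=\Big(\prod_{k=1}^{d-1}\big(1-\mathcal L_{L\lambda}/k\big)\,g_i\Big)(z).
\]
Since $\mathcal L_{L\lambda}$ is affine in $\lambda$, this is a polynomial of degree at most $d-1$.

By Fatou's lemma we may assume that all $\lambda_i>0$. By Fact~\ref{fact:charlier}, the Charlier coefficient of $g_i$ with index $a$, under $\Poi(L\lambda)$, is $L^{-|a|/2}\sqrt{\lambda^a/a!}\;\partial^{a+e_i}F(\lambda)$. The product of operators multiplies a coefficient with $|a|=j$ by $\prod_{k<d}(1-j/k)$. This factor is $1$ for $j=0$, zero for $0<j<d$, and $\pm\binom{j-1}{d-1}$ for $j\ge d$.

Put $V_j=\sum_{|a|=j}\lambda^a(\partial^aF(\lambda))^2/a!$. Parseval's identity for $T$ gives $\sum_jV_j\le1$. Parseval's identity under $\Poi(L\lambda)$ shows that the quantity to be bounded equals
\[
\sum_{j\ge d}\binom{j-1}{d-1}^2L^{-j}(j+1)V_{j+1}\le\sum_{j\ge d}(8/L)^jV_{j+1}\le(8/L)^d.\qedhere
\]
\end{proof}

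\subsection{A correlation inequality for low-degree maps}

\begin{lemma}\label{lem:corr}
Let $\mu$ be a probability density on the circle. Assume either (A) $D=d$ and $1/M\le\mu\le M$, or (B) $D=d^2$, $d\ge d_0$ and $|\mu-1|\le d^{-6}$. Let $v$ be bounded and orthogonal to $\T_D$ in $L^2(\mu)$.

Let $x\sim\mu^{\otimes m}$, $\theta\in\mathbb R^m$ and a discrete variable $J$ have any joint law. For each value $j$ of $J$, let $Q^j:\mathbb R^m\to\mathbb R^m$ be a trigonometric polynomial map of degree at most $d$, and put $Q=Q^J(\theta)$. Then
\[
\E\Big|\sum_iQ_i\,v(x_i)\Big|\le C_0\|v\|_\infty\Big(\E\|Q\|^2+\E\|\theta-x\|^2+I(x;J)+1\Big).
\]
Here $C_0\ge1$ depends only on $M$ and $d$ in case (A), and $C_0=d^{O(1)}$ in case (B).
\end{lemma}

\begin{proof}
Assume that the right side is finite. In this proof, $O_*(\cdot)$ hides a factor depending on $M,d$ in case (A), and a fixed power of $d$ in case (B).

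\paragraph{Setting up parameters:} In case (A), let $R=2M^2$ and let $r>0$ be small in terms of $M$ and $d$. In case (B), let $R=1+d^{-3}$ and $r=1-1/d$. Put
\[
S=\frac{1+r^2}{1-r^2},\qquad \vartheta=\frac{1-r^2}{S},\qquad R'=\vartheta+(1-\vartheta)R,\qquad \alpha_j=\sqrt{R(2j+1)}.
\]
Then
\begin{equation}\label{eq:params}
\frac{\sup\mu}{\inf\mu}\,R'\le R\qquad\text{and}\qquad3\sum_{j>D}r^{j-d}\alpha_j\le1 .
\end{equation}
In case (A), this holds because $R'\to1$ and the sum tends to $0$ as $r\to0$. In case (B), we have $S\le2d$ and $\vartheta\ge1/(2d^2)$, so $R'\le R-d^{-5}/2$. Also $\sup\mu/\inf\mu\le1+3d^{-6}$, and the sum is at most $e^{-d}d^{O(1)}$. So \eqref{eq:params} holds when $d_0$ is large.

\paragraph{The kernel:} Let $\sigma$ be a probability density with $\sup\sigma\le R\inf\sigma$. Let $\mathcal H_j$ be the orthogonal complement of $\T_{j-1}$ in $\T_j\subset L^2(\sigma)$, and let $\kk_j(x,y)$ be its reproducing kernel. Thus $\kk_0=1$, and $\dim\mathcal H_j=2$ for $j\ge1$. A unit vector $P\in\T_j$ has $|P|\le\alpha_j$, and so $|P'|\le j\alpha_j$ by Bernstein's inequality. Hence the map $\psi(x)=\sum_jr^j\kk_j(x,\cdot)\in L^2(\sigma)$ is $O_*(1)$-Lipschitz. Define
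\begin{equation}\label{eq:kernel}
\K(x,y)=\langle\psi(x),\psi(y)\rangle=\sum_jr^{2j}\kk_j(x,y)=(1-r^2)\sum_jr^{2j}\,\mathbf e_j(x)^\top\Sigma_j^{-1}\mathbf e_j(y).
\end{equation}
Here $\mathbf e_j(x)=(1,\sqrt2\cos x,\sqrt2\sin x,\dots,\sqrt2\sin jx)$ has squared norm $2j+1$, and $\Sigma_j$ is its Gram matrix under $\sigma$. The eigenvalues of $\Sigma_j$ lie between $\inf\sigma$ and $\sup\sigma$, and $\Sigma_0=1$. Since $(1-r^2)\sum_jr^{2j}(2j+1)=S$, we get
\[
\vartheta+\frac{1-\vartheta}{\sup\sigma}\ \le\ \frac{\K(x,x)}S\ \le\ \vartheta+\frac{1-\vartheta}{\inf\sigma}.
\]
For $X,Y\ge1$,
\[
\frac{\vartheta+(1-\vartheta)X}{\vartheta+(1-\vartheta)/Y}\le\big(\vartheta+(1-\vartheta)X\big)\big(\vartheta+(1-\vartheta)Y\big)\le\vartheta+(1-\vartheta)XY .
\]
So the function $x\mapsto\K(x,x)$ belongs to the closed convex set
\[
\mathcal W=\{h\text{ continuous}:\ 1\le h\le RS,\ \sup h\le R'\inf h\}.
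\]

We also have $\K(x,y)\ge1/(4d)$ for all $x,y$. In case (A), $\K\ge1-\sum_{j\ge1}r^{2j}\alpha_j^2\ge1/2$ for small $r$. In case (B), \eqref{eq:kernel} shows that $\K$ is within $(R-1)S\le2/d^2$ of the kernel for uniform $\sigma$. That kernel is the Poisson kernel with parameter $r^2$, whose minimum is $1/S\ge1/(2d)$.

\paragraph{Balancing:} For $h\in\mathcal W$, let $\sigma_h$ be the probability density proportional to $\mu/h$. By \eqref{eq:params}, $\sup\sigma_h\le R\inf\sigma_h$. Send $h$ to the diagonal of the kernel of $\sigma_h$. This maps $\mathcal W$ to itself, it is continuous in the supremum norm by \eqref{eq:kernel}, and its image is uniformly Lipschitz. Schauder's theorem gives a fixed point. Fix the corresponding $\sigma$. Since $\int\K(x,x)\,d\sigma=1+2\sum_{j\ge1}r^{2j}=S$, we have
\begin{equation}\label{eq:balanced}
\mu(x)=\K(x,x)\,\sigma(x)/S .
\end{equation}

\paragraph{Counting dimensions:} Call $g$ \emph{admissible} if $|g|\le1$ and $g$ is orthogonal to $\T_D$ in $L^2(\sigma)$. For now, fix an admissible $g$, a single map $Q$ of degree at most $d$, and $\zeta=\pm(1+\sqrt{-1})$. For complex $|z|<1$, define
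\[
f_\theta(z,y)=\prod_{i=1}^m\Big(\sum_jz^j\kk_j(\theta_i,y_i)+\zeta\,(z/r^2)^d\,Q_i(\theta)\,g(y_i)\Big)=\sum_{\ell\ge0}z^\ell f_{\theta,\ell}(y).
\]
As a function of $\theta$, $f_{\theta,\ell}(y)$ is a trigonometric polynomial of degree at most $\ell$. So, as $\theta$ varies, the functions $f_{\theta,\ell}$ span a subspace of $L^2(\sigma^{\otimes m})$ of dimension at most $n_\ell=|\{a\in\mathbb Z^m:\|a\|_1\le\ell\}|$. Note that $\sum_\ell r^{2\ell}n_\ell=S^m/(1-r^2)$.

Let $A_\ell(y)$ be the sum of the squared moduli of an orthonormal basis of this subspace. Outside a null set that does not depend on $\theta$, we have $|f_{\theta,\ell}(x)|^2\le A_\ell(x)\|f_{\theta,\ell}\|_{L^2}^2$. Cauchy--Schwarz, followed by Parseval's identity on the circle $|z|=r$, gives
\[
|f_\theta(r^2,x)|^2\le\Big(\sum_\ell r^{2\ell}A_\ell(x)\Big)\max_{|z|=r}\|f_\theta(z,\cdot)\|^2_{L^2}.
\]
Put $\Xi_\zeta(x)=\sum_\ell r^{2\ell}A_\ell(x)/\prod_i\K(x_i,x_i)$. Using \eqref{eq:balanced} and $\int A_\ell\,d\sigma^{\otimes m}\le n_\ell$, we obtain
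\begin{equation}\label{eq:count}
\frac{|f_\theta(r^2,x)|^2}{\prod_i\K(x_i,x_i)\cdot\max_{|z|=r}\|f_\theta(z,\cdot)\|_{L^2}^2}\le\Xi_\zeta(x),\qquad\int\Xi_\zeta\,d\mu^{\otimes m}\le\frac1{1-r^2}.
\end{equation}

\paragraph{Expanding the ratio:} Write $Q_i=Q_i(\theta)$, and put
\[
\rho=\|Q\|^2+\|\theta-x\|^2,\qquad \Gamma(h)=\sum_i\frac{Q_i\,h(x_i)}{\K(x_i,x_i)} .
\]
The $i$-th factor of $f_\theta(r^2,x)$ is $\K(\theta_i,x_i)(1+\zeta u)$, with $u=Q_ig(x_i)/\K(\theta_i,x_i)$. For every real $u$ we have $|1+\zeta u|^2=1\pm2u+2u^2\ge1/2$, and hence $\log|1+\zeta u|^2\ge\pm2u-O(u^2)$. This is the reason for taking $\zeta$ complex. Replacing $\K(\theta_i,x_i)$ by $\K(x_i,x_i)$ in $u$ costs $O_*(|Q_i||\theta_i-x_i|)$. Therefore
\[
\log|f_\theta(r^2,x)|^2\ge\sum_i\log\K(\theta_i,x_i)^2\pm2\Gamma(g)-O_*(\rho).
\]

Let $g_j$ be the projection of $g$ on $\mathcal H_j$. It vanishes for $j\le D$, and it satisfies $|g_j|\le\alpha_j$ and $|g_j'|\le j\alpha_j$. For $|z|=r$, the squared norm of the $i$-th factor of $f_\theta(z,\cdot)$ is at most
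\[
\K(\theta_i,\theta_i)+2Q_i\sum_{j>D}\mathrm{Re}\big[\zeta(z/r^2)^d\bar z^{\,j}\big]\,g_j(\theta_i)+2r^{-2d}Q_i^2 .
\]
The bracket has modulus $\sqrt2\,r^{j-d}$ and does not depend on $i$. Factor out $\K(\theta_i,\theta_i)$, use $\log(1+u)\le u$, and replace $g_j(\theta_i)/\K(\theta_i,\theta_i)$ by its value at $x_i$. This gives
\[
\log\max_{|z|=r}\|f_\theta(z,\cdot)\|_{L^2}^2\le\sum_i\log\K(\theta_i,\theta_i)+3\sum_{j>D}r^{j-d}|\Gamma(g_j)|+O_*(\rho).
\]

Finally, the Gram determinant $\K(\theta_i,\theta_i)\K(x_i,x_i)-\K(\theta_i,x_i)^2$ is at most $\|\psi(x_i)\|^2\|\psi(\theta_i)-\psi(x_i)\|^2$. So
\[
\sum_i\log\frac{\K(\theta_i,\theta_i)\K(x_i,x_i)}{\K(\theta_i,x_i)^2}=O_*(\rho).
\]
Insert these three estimates in \eqref{eq:count}, for both signs of $\zeta$, and let $\Xi$ be the sum of the two functions $\Xi_\zeta$. For almost every $x$ and every $\theta$,
\begin{equation}\label{eq:pointwise}
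2|\Gamma(g)|\le3\sum_{j>D}r^{j-d}|\Gamma(g_j)|+O_*(\rho)+\log\Xi(x).
\end{equation}

\paragraph{Taking expectations:} Apply \eqref{eq:pointwise} to the map $Q^J$, and write $\Xi^J$ for the resulting function. The Donsker--Varadhan inequality and \eqref{eq:count} give $\E\log\Xi^J(x)\le I(x;J)+\log\frac2{1-r^2}$. Let $\Gamma^*$ be the supremum of $\E|\Gamma(g)|$ over admissible $g$. It is finite, because $|\Gamma(g)|\le\sqrt m\|Q\|$. Each $g_j/\alpha_j$ is admissible, so \eqref{eq:params} and \eqref{eq:pointwise} yield
\[
2\Gamma^*\le\Gamma^*+O_*(\E\rho+1)+I(x;J).
\]
By \eqref{eq:balanced}, the function $g(x)=v(x)\K(x,x)/(RS\|v\|_\infty)$ is admissible. The lemma is the bound $\E|\Gamma(g)|\le\Gamma^*$ for this $g$.
\end{proof}

\subsection{Proof of the transfer theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Let $\phi(x)=B\sin^2(x/2)$, applied to vectors coordinatewise. It has degree one, and $(\phi')^2=\phi(B-\phi)\le B\phi$. The densities $\mu_j=(d\nu_j/d\omega_B)\circ\phi$ are even. Since the moments match, they have the same Fourier coefficients up to order $D$. For $\tau\in[0,1]$, put $\mu_\tau=(1-\tau)\mu_0+\tau\mu_1$.

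Let $U$ be the periodic antiderivative of $\mu_0-\mu_1$ with mean zero, and put $v_\tau=U/\mu_\tau$. Then $v_\tau$ is orthogonal to $\T_D$ in $L^2(\mu_\tau)$. Define $C_1=1+3C_0\sup_\tau\|v_\tau\|_\infty$. In case (A), $C_1$ is bounded in terms of $M$ and $d$. In case (B), $\|v_\tau\|_\infty=O(d^{-c_0})$, and we fix $c_0$ so large that $C_1$ is bounded by an absolute constant.

\paragraph{The potential:} For $\kappa>0$, let
\[
H_\kappa(x)=\max_{w,\ \theta\in\mathbb R^m}\Big[F_w(\phi(\theta))-\frac\kappa2\|\theta-x\|^2\Big],\qquad\Psi(\kappa,\tau)=\E_{x\sim\mu_\tau^{\otimes m}}H_\kappa(x).
\]
The function $H_\kappa$ is periodic and Lipschitz, so it is differentiable almost everywhere. At a point of differentiability, every maximizer $(w,\theta)$ satisfies
\begin{equation}\label{eq:kkt}
\partial_iH_\kappa(x)=\kappa(\theta_i-x_i)=\phi'(\theta_i)\,\partial_iF_w(\phi(\theta)).
\end{equation}
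In particular $\theta$ is unique there. We take $w$ to be the first maximizing string, and we put $\Delta=\E\|\theta-x\|^2$.

The envelope theorem and dominated convergence give $\partial_\kappa\Psi=-\Delta/2$. Differentiating the product density and integrating by parts in each coordinate gives
\[
\partial_\tau\Psi=\E\sum_i\partial_iH_\kappa(x)\,v_\tau(x_i).
\]
The function $\Psi$ is a polynomial in $\tau$ whose coefficients are differentiable in $\kappa$, so the chain rule applies to it.

\paragraph{Bounding the derivative:} Let $L\ge8$. Given $x$, draw $Z\sim\Poi(L\phi(\theta))$, and put $J=(w,Z)$. Since $\mathrm{KL}(\Poi(a)\|\Poi(LB))\le LB$ for $a\le LB$, we have $I(x;J)\le b+Lt$. Let $P^w_{z,i}$ be the polynomials of Lemma~\ref{lem:poly} for $F_w$, and set
\[
Q^{(w,z)}_i(\theta)=\kappa^{-1}\phi'(\theta_i)\,P^w_{z,i}(\phi(\theta)).
\]
This map has degree at most $d$. By \eqref{eq:kkt} and Lemma~\ref{lem:poly},
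\[
\E\|\nabla H_\kappa(x)-\kappa Q\|^2\le\mathcal E:=B(8/L)^d,\qquad\text{and so}\qquad\E\|Q\|^2\le2\Delta+2\mathcal E/\kappa^2 .
\]
Now split $\nabla H_\kappa=\kappa Q+(\nabla H_\kappa-\kappa Q)$. Apply Lemma~\ref{lem:corr} to the first part and Cauchy--Schwarz to the second. We obtain
\begin{equation}\label{eq:derivative}
\partial_\tau\Psi\ge-C_1\Big(\kappa\Delta+\kappa(b+Lt)+\sqrt{m\mathcal E}+\mathcal E/\kappa\Big).
\end{equation}

\paragraph{Integrating:} Put
\[
\delta=\frac1{300C_1},\qquad L=8\delta^{-2}t^{1/d},\qquad\kappa_\tau=\frac{\delta\,e^{-2C_1\tau}}{b+Lt}.
\]
Then $m\mathcal E\le\delta^2$. We prove the theorem with radius $B\sqrt{2/\kappa_1}$, which is of the required size. If $m\kappa_1<1$, this radius exceeds the diameter of $[0,B]^m$, and the claim is trivial.

Otherwise $\mathcal E/\kappa_\tau\le m\mathcal E$, so each of the last three terms in \eqref{eq:derivative} is at most $\delta$. The decay of $\kappa_\tau$ cancels the first term:
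\[
\frac{d}{d\tau}\Psi(\kappa_\tau,\tau)\ge C_1\kappa_\tau\Delta-C_1(\kappa_\tau\Delta+3\delta)=-0.01 .
\]
Hence $\Psi(\kappa_1,1)\ge\Psi(\kappa_0,0)-0.01\ge\E_{\nu_0^{\otimes m}}\max_wF_w-0.01$. Since $H_{\kappa_1}\ge0$ and $F_w\le1$, every maximizer has $\|\theta-x\|^2\le2/\kappa_1$. So $\lambda'=\phi(\theta)$ is within the radius of $\lambda=\phi(x)$, and $F_w(\lambda')\ge H_{\kappa_1}(x)$.
\end{proof}

\subsection{From Poisson tests to verifiers}

\begin{proposition}\label{prop:verifier}
Suppose $(\mathcal Y,\mathcal N)$ has a $(b,s)$-verifier, and let $\nu_0,\nu_1$ be $d$-matched on $[0,B]$. Fix nonnegative values on all but $m$ coordinates of $[n]$. Let $u^j$ be the vector whose $m$ free coordinates are independent draws from $\nu_j$. Let $\eta>0$, and assume that with probability at least $0.99$ we have $\|u^0\|_1\ge\eta$ and $\bar u^0\in\mathcal Y$. Put $t=1+200smB/\eta$.

Then, with probability at least $1/3$, the free coordinates of $u^1$ can be changed within $[0,B]$ to give a nonzero vector $u'$ with
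\[
\bar u'\notin\mathcal N\qquad\text{and}\qquad\|u'-u^1\|_1\le CB\sqrt{m\,(b+t^{1+1/d})},
\]
where $C$ is as in Theorem~\ref{thm:transfer}.
\end{proposition}

\begin{proof}
Draw counts from $\Poi(200su/\eta)$. Reject if there are fewer than $s$ points. Otherwise order the points at random, and run the verifier with string $w$ on the first $s$ of them. Averaging over the counts on the fixed coordinates gives an acceptance function $F_w$ of the free intensities. Its value is $\Pr[\Poi(200s\|u\|_1/\eta)\ge s]$ times the probability that the verifier accepts $\bar u$.

The first factor is at least $0.99$ when $\|u\|_1\ge\eta$, by Chebyshev's inequality. So $\max_wF_w$ has mean at least $0.65$ at $u^0$. Apply Theorem~\ref{thm:transfer} to the rescaled measures. The maximum on its left side has mean at least $0.64$, and so it exceeds $1/3$ with probability at least $1/3$. In that event the maximizer $u'$ is nonzero and $\bar u'\notin\mathcal N$. Finally, $\|u'-u^1\|_1\le\sqrt m\,\|u'-u^1\|$.
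\end{proof}

\section{Lower bounds for moments, entropy and tolerant uniformity testing}\label{sec:moments}

\begin{theorem}\label{thm:lifting}
Fix $k\ge2$ and $\eta>0$. Let $\pi_0,\pi_1$ be probability measures on $[0,\Lambda]$ with mean one, whose moments agree up to order $k-1$. Let $\mathcal B_j$ be the set of distributions $p$ over $[n]$ with $W_1(\sh(p),\pi_j)\le\eta$ and $\max_ip_i\le(\Lambda+\eta)/n$. There is $c>0$ such that, for all large $n$, every $(b,s)$-verifier for $(\mathcal B_0,\mathcal B_1)$ has
\[
b\ge cn\qquad\text{or}\qquad s\ge cn^{1-1/k}.
\]
\end{theorem}

\begin{proof}
Let $\delta$ be small in terms of $\eta$ and $\Lambda$, and put $\nu_j=(1-\delta)\,\pi_j*\mathrm{Unif}[0,\delta]+\delta\,\omega_{\Lambda+\delta}$. These measures are $(k-1)$-matched as in case (A), with $M$ independent of $n$. Let $nu^j$ have $n$ independent coordinates with law $\nu_j$.

For large $n$, with probability at least $0.99$, the empirical law of $nu^j$ is within $O(\Lambda\delta)$ of $\pi_j$ in $W_1$. In this event, every $u'\in[0,(\Lambda+\delta)/n]^n$ with $\|u'-u^j\|_1\le\delta$ has total mass $1\pm O(\Lambda\delta)$ and satisfies $\bar u'\in\mathcal B_j$.

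Apply Proposition~\ref{prop:verifier} with $m=n$, $B=(\Lambda+\delta)/n$ and mass bound $1/2$, so that $t=O(s)$. The distance in its conclusion must exceed $\delta$. Hence $b+s^{k/(k-1)}=\Omega(n)$.
\end{proof}

\begin{remark}
The sample bound is tight when the $k$-th moments differ and $\eta$ is small. For $Y\sim\Poi(sp)$ with $s\le n$, the statistic $\sum_iY_i(Y_i-1)\cdots(Y_i-k+1)$ has mean $s^k\sum_ip_i^k$ and variance $O(s^k/n^{k-1})$. So $O(n^{1-1/k})$ samples suffice with no prediction.
\end{remark}

To remove the assumption on the moments, we correct them with a little mass at a larger scale. The next lemma does this, and it is used again in Section~\ref{sec:general}. Fix $D\ge1$. For an integrable $G$ supported in $[0,a]$, let $\Pi_aG$ be the unique function of the form $y(a-y)P(y)\mathbf 1_{[0,a]}(y)$, with $\deg P<D$, such that $G-\Pi_aG$ is orthogonal to all polynomials of degree less than $D$.

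\begin{lemma}\label{lem:project}
On $(0,a)$ we have $|(\Pi_aG)'|=O(D^6a^{-2}\|G\|_1)$. If $G$ is supported in $[0,a']$, then also
\[
|(\Pi_aG)'|=O(D^6a^{-2})\Big(\Big|\int G\Big|+D^2\,\frac{a'}a\,\|G\|_1\Big).
\]
\end{lemma}

\begin{proof}
By scaling, take $a=1$. Markov's inequality for polynomials gives $\|P'\|_\infty\le2D^2\|P\|_\infty$ on $[0,1]$. So $|P|\ge\|P\|_\infty/2$ on an interval of length $1/(4D^2)$, and
\[
\Omega(D^{-4})\,\|P\|_\infty^2\le\int_0^1y(1-y)P^2=\int GP .
\]
The last integral is at most $\|P\|_\infty\|G\|_1$. Comparing $P$ with $P(0)$ shows that it is also at most $\|P\|_\infty(|\int G|+2D^2a'\|G\|_1)$. Both claims follow, since $|(\Pi_1G)'|=O(D^2)\|P\|_\infty$.
\end{proof}

\begin{corollary}\label{cor:entropy}
Fix $0<\alpha<\epsilon<1$, $0<h_1<h_2$ and $\gamma>0$. Let $U_n$ be the uniform distribution and let $\mathrm{Ent}$ be the Shannon entropy. Consider either of the following pairs, in either order:
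\[
\{\tv(p,U_n)\le\alpha\},\ \{\tv(p,U_n)\ge\epsilon\};\qquad\{\mathrm{Ent}(p)\ge\log n-h_1\},\ \{\mathrm{Ent}(p)\le\log n-h_2\}.
\]
There is $c>0$ such that, for all large $n$, every $(b,s)$-verifier for the pair has $b\ge cn$ or $s\ge n^{1-\gamma}$.
\end{corollary}

\begin{proof}
The quantities $\tv(p,U_n)$ and $\log n-\mathrm{Ent}(p)$ are the integrals of $|y-1|/2$ and $y\log y$ against $\sh(p)$. Let $\pi_0$ be the point mass at $1$, for which both integrals vanish. Let $\pi_1$ put mass $1/\Lambda$ at $\Lambda$ and the rest at $0$. Its integrals are $1-1/\Lambda$ and $\log\Lambda$. Fix $\Lambda$ so that these exceed $\epsilon$ and $h_2$.

Fix an integer $D>1/\gamma$. For $y\ge0$, let $G(y)=\pi_1((y,\infty))-\pi_0((y,\infty))$, so that $\int G=0$. For large $a$, put $\xi=(\Pi_aG)'$. Lemma~\ref{lem:project} gives $|\xi|=O(a^{-3})$ on $[0,a]$. For every polynomial $P$ of degree at most $D$,
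\[
\int P\,d(\pi_1-\pi_0)=\int P'G=\int P'\,\Pi_aG=-\int P\xi .
\]
So $\pi_0+\xi^-$ and $\pi_1+\xi^+$ have the same moments of orders $0,\dots,D$. Normalize them and rescale them to mean one. As $a\to\infty$, their integrals of $|y-1|/2$ and $y\log y$ tend to those of $\pi_0$ and $\pi_1$.

Fix a large $a$ and then a small $\eta$. For these two measures, the sets $\mathcal B_0$ and $\mathcal B_1$ of Theorem~\ref{thm:lifting} lie in the two sides of each pair. Apply that theorem with $k=D+1$, in either order.
\end{proof}

\section{General label-invariant properties}\label{sec:general}

\begin{theorem}\label{thm:general}
There is an absolute constant $C$ for which the following holds. Let $n\ge3$ and $0<\epsilon\le1/2$. Let $f$ be a symmetric function that is $(b,s)$-verifiable with gap $\epsilon'=(\epsilon/\log n)^C$. Then $f(p)$ can be estimated within $\epsilon$, with probability at least $2/3$ and with no prediction, from $(b+s)(\log n/\epsilon)^C$ samples.
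\end{theorem}

\paragraph{Setting up parameters:} In this section, $\poly$ denotes a fixed power of $\log n/\epsilon$, which may change between occurrences. For a large absolute constant $C'$, put
\[
d=d_0+\lceil\log n\rceil,\qquad D=d^2,\qquad\eta=\frac\epsilon{C'},\qquad\delta=\frac\eta{C'D^8\log n}.
\]
Let $N=\lceil(b+s)\poly\rceil$, with a power large enough for the proof below. In particular $N\ge16/(\delta\eta^2)$. The constant $C$ is chosen last.

\begin{lemma}\label{lem:blind}
Let $f$ be as in Theorem~\ref{thm:general}, and assume $N\le n$. Let $p,q$ be distributions, and let $H\subset[n]$ satisfy $1\le|H|\le n/2$. Suppose that $\sum_{i\in H}|p_i-q_i|\le\delta$, and that $p_i,q_i\le1/N$ for all $i\notin H$. Then $|f(p)-f(q)|\le\epsilon$.
\end{lemma}

We first derive the theorem, and then prove the lemma in Section~\ref{sec:blind}.

\subsection{The algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
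If $N>n/4$, evaluate $f$ on the empirical distribution of $O(n/\epsilon^2)$ samples. Otherwise, let $\hat p$ be the empirical distribution of $O(N\log n/\delta^2)$ samples. Call a distribution $q$ \emph{consistent} if
\[
|\hat p_i-q_i|\le\frac\delta6\max(q_i,1/N)\qquad\text{for all }i .
\]
Output $f(q)$ for any consistent $q$, or an arbitrary value if there is none. In both cases the number of samples is $(b+s)\poly$.

By the Chernoff bound, $p$ is consistent with probability at least $2/3$. In that event, let $H=\{1\}\cup\{i:\max(p_i,q_i)>1/N\}$. Then $|H|\le2N\le n/2$, and $\sum_{i\in H}|p_i-q_i|\le\frac\delta6(2+2|H|/N)\le\delta$. Lemma~\ref{lem:blind} gives $|f(p)-f(q)|\le\epsilon$.
\end{proof}

\subsection{Verifiable functions are determined by the heavy elements}\label{sec:blind}

\begin{proof}[Proof of Lemma~\ref{lem:blind}]
By symmetry, it suffices to show that $f(q)\le f(p)+O(\eta)$. Let $n'=n-|H|$. For a probability density $h$ on $[0,\infty)$, define a random vector $u$ as follows. On $H$ it equals $p$, with an extra mass $\eta$ on one fixed element. Its other $n'$ coordinates are independent draws from $h$. Put $\Phi(h)=\E f(\bar u)$. By \eqref{eq:normalize}, the extra mass makes $f(\bar u)$ a $(1/\eta)$-Lipschitz function of these $n'$ coordinates in $\ell_1$.

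\paragraph{Constructing the endpoints:} Let $g_0$ be the density of $(p_i+\delta/n)\,\zeta$, where $i$ is uniform outside $H$ and $\zeta$ is uniform in $[1,1+\delta]$. Define $g_1$ from $q$ in the same way. Both are supported in $[\delta/n,4/N]$. Their means are $O(1/n)$ and differ by $O(\delta/n)$. By Markov's inequality,
\[
g_0(y)\le\frac2{\delta y}\Pr_i\big[p_i+\delta/n\ge y/2\big]=O\Big(\frac1{\delta ny^2}\Big),
\]
and the same bound holds for $g_1$.

Consider the scales $a_\ell=2^\ell/n$ for $0\le\ell\le\ell_*$, where $a_{\ell_*}\in[8/(\delta N),16/(\delta N))$. Then $a_{\ell_*}\le\eta^2$ and $\ell_*=O(\log n)$. Write $\omega_\ell$ for the density of $\omega_{a_\ell}$. We place a small reserve of elements at every scale:
\[
\beta_\ell=\frac{\eta\,2^{-\ell}}{\ell_*+1},\qquad h_j=\Big(1-\sum_\ell\beta_\ell\Big)g_j+\sum_\ell\beta_\ell\,\omega_\ell\quad(j=0,1).
\]
The reserve has total weight at most $2\eta$ and first moment at most $\eta/n$. Also,
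\begin{equation}\label{eq:reserve}
\beta_\ell\,\omega_\ell\ge\frac{\Omega(\eta/\log n)}{na_\ell^2}\qquad\text{on }[0,a_\ell].
\end{equation}

\paragraph{Splitting the difference by scale:} Let $G(y)=\int_y^\infty(h_1-h_0)$. It is Lipschitz and supported in $[\delta/n,4/N]$, and it satisfies
\[
\|G\|_1=O\Big(\frac1n\Big),\quad\Big|\int G\Big|=O\Big(\frac\delta n\Big),\quad|G(y)|=O\Big(\frac1{ny}\Big),\quad|G'(y)|=O\Big(\frac1{\delta ny^2}\Big).
\]
Let $\chi_\ell$ equal $1$ on $[0,a_\ell/2]$, equal $0$ beyond $a_\ell$, and be linear in between. Put
\[
E_\ell=\chi_\ell G-\Pi_{a_\ell}(\chi_\ell G),\qquad E_{-1}=0,\qquad\Delta_\ell=E_{\ell-1}'-E_\ell' .
\]
Each $E_\ell$ is Lipschitz, vanishes outside $(0,a_\ell)$, and is orthogonal to polynomials of degree less than $D$. So $\Delta_\ell$ is supported in $[0,a_\ell]$, and its moments of orders $0,\dots,D$ vanish.

For $\ell\ge1$, the function $\chi_\ell-\chi_{\ell-1}$ is supported in $[a_\ell/4,a_\ell]$. For $\ell=0$, the function $G$ vanishes below $\delta a_0$. The bounds on $G$, Lemma~\ref{lem:project} and \eqref{eq:reserve} therefore give
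\begin{equation}\label{eq:pieces}
|\Delta_\ell|\le\frac{O(\delta^{-3}+D^6)}{na_\ell^2}\le\poly\cdot\beta_\ell\,\omega_\ell\qquad\text{on }[0,a_\ell].
\end{equation}

Since $\chi_{\ell_*}G=G$, we have $\sum_\ell\Delta_\ell=h_1-h_0+\xi$, where $\xi=(\Pi_{a_{\ell_*}}G)'$. The second part of Lemma~\ref{lem:project} gives $|\xi|=O(D^8\delta)/(na_{\ell_*}^2)$. By the choice of $\delta$, this is at most $\beta_{\ell_*}\omega_{\ell_*}/2$. Hence $h_2=h_1+\xi$ is a probability density, and $h_2\ge\frac12\sum_\ell\beta_\ell\omega_\ell$.

\paragraph{Values at the endpoints:} The density $h_0$ is within $O(\eta/n)$ in $W_1$ of the empirical law of $(p_i)_{i\notin H}$. The same holds for $h_2$ and $q$. For $h\in\{h_0,h_2\}$, let $\hat h$ be the empirical law of $n'$ draws from $h$. Then
\[
n'\,\E\,W_1(\hat h,h)\le\int_0^{a_{\ell_*}}\Big(n'\int_y^\infty h\Big)^{1/2}dy=O(\sqrt{a_{\ell_*}})=O(\eta),
\]
by Cauchy--Schwarz. For two vectors of length $n'$, the $\ell_1$ distance after the best relabeling is $n'$ times the $W_1$ distance of their empirical laws. Since $f$ is symmetric, \eqref{eq:normalize} gives
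\begin{equation}\label{eq:ends}
|\Phi(h_0)-f(p)|=O(\eta),\qquad|\Phi(h_2)-f(q)|=O(\eta).
\end{equation}

\paragraph{The path:} By \eqref{eq:pieces}, there is an integer $R\le\poly$ such that $|\Delta_\ell|/R\le\frac14d^{-c_0}\beta_\ell\omega_\ell$ for all $\ell$. This bound on $R$ does not depend on $N$. We move from $h_0$ to $h_2$ in $R$ rounds. Each round adds $\Delta_0/R,\dots,\Delta_{\ell_*}/R$, one at a time.

Every intermediate density is a convex combination of $h_0$ and $h_2$ plus part of one round. So it is at least $\frac14\sum_\ell\beta_\ell\omega_\ell$. A single step therefore replaces a mixture component $\omega_\ell$, of weight $\beta_\ell/4$, by the density $\omega_\ell+4\Delta_\ell/(R\beta_\ell)$. These two densities are $d$-matched on $[0,a_\ell]$, as in case (B).

\paragraph{Analysis of one step:} The number $m$ of coordinates drawn from this component is binomial with mean $\bar m=n'\beta_\ell/4$. We have $\bar m\ge N/\poly$ and $\bar ma_\ell\le\eta/4$. By Chebyshev's inequality, $\bar m/2\le m\le2\bar m$ except with probability $4/\bar m$. Condition on such a set of coordinates, and on the values of all the others.

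Let $X_0$ and $X_1$ be the values of $f(\bar u)$ before and after the step. One free coordinate changes them by at most $a_\ell/\eta\le1/m$. By the Efron--Stein inequality, both have variance at most $1/m$. Put $z=\E X_0+10/\sqrt m$, so that $X_0\le z$ with probability at least $0.99$.

Apply Proposition~\ref{prop:verifier} to the verifier for $(\{f\le z\},\{f\ge z+\epsilon'\})$. Here $t=O(s)$, and $t^{1/d}=O(1)$ because $s\le N\le n$. With probability at least $1/3$,
\[
X_1\le z+\epsilon'+\frac1\eta\cdot O\big(a_\ell\sqrt{m(b+s)}\big)\le z+\epsilon'+O\big(\sqrt{(b+s)/m}\big).
\]
Also, $X_1\ge\E X_1-2/\sqrt m$ with probability at least $3/4$. These two events intersect, so $\E X_1\le\E X_0+\epsilon'+O(\sqrt{(b+s)/m})$.

Now remove the conditioning. Any two values of $f$ differ by at most $1$, so one step increases $\Phi$ by at most $\epsilon'+\poly\cdot\sqrt{(b+s)/N}$. There are $R(\ell_*+1)\le\poly$ steps. When the powers in $N$ and $1/\epsilon'$ are large enough, we get $\Phi(h_2)\le\Phi(h_0)+\eta$. Together with \eqref{eq:ends}, this proves the lemma.
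\end{proof}

\appendix
\section{Background and existing results}\label{sec:background}

\subsection{Charlier expansions}

\begin{fact}\label{fact:charlier}
Let $\lambda\in(0,\infty)^m$ and $Y\sim\Poi(\lambda)$. The normalized Charlier polynomials $c_a$, for $a\in\mathbb N^m$, form an orthonormal basis of $L^2(\Poi(\lambda))$. For a bounded function $h$ that does not depend on $\lambda$,
\[
\E[h(Y)c_a(Y)]=\sqrt{\lambda^a/a!}\;\partial_\lambda^a\,\E\,h(Y).
\]
The operator
\[
\mathcal L_\lambda h(y)=\sum_j\Big[y_j\big(h(y)-h(y-e_j)\big)-\lambda_j\big(h(y+e_j)-h(y)\big)\Big]
\]
is symmetric on functions of polynomial growth, and $\mathcal L_\lambda c_a=|a|\,c_a$.
\end{fact}

\subsection{Predictions of linear length}

\begin{fact}[Adapted from~\cite{CG18}]\label{fact:long}
Let $0<\epsilon\le1/2$. Every function $f$ that is $1$-Lipschitz in total variation is $(O(n\log(1/\epsilon)),\,O(\sqrt n/\epsilon^2))$-verifiable with gap $\epsilon$.
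\end{fact}

\begin{proof}
For a known $\hat p$, the tester of~\cite{ADK15} distinguishes $\chi^2(p\|\hat p)\le\eta$ from $\tv(p,\hat p)\ge\epsilon/2$ with $O(\sqrt n/\epsilon^2)$ samples, where $\eta=c\epsilon^2$ for a small absolute constant $c$. The prediction is a list of positive integers $k_1,\dots,k_n$ with sum at most $n+n/\eta$. Such a list takes $O(n\log(1/\epsilon))$ bits. Let $\hat p$ be its normalization. For the threshold $z$, accept if $f(\hat p)\le z+\epsilon/2$ and the tester accepts.

If $f(p)\le z$, take $k_i=\lfloor np_i/\eta\rfloor+1$. Then $p_i\le(1+\eta)\hat p_i$ for all $i$. So both $\chi^2(p\|\hat p)$ and $\tv(p,\hat p)$ are at most $\eta$, and both checks pass with probability at least $2/3$. If $f(p)\ge z+\epsilon$, then any $\hat p$ that passes the first check has $\tv(p,\hat p)\ge\epsilon/2$, and the tester rejects with probability at least $2/3$.
\end{proof}

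\end{document}
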